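\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\hb{\widehat\beta}
\def\hS{\widehat\Sigma}
\def\hz{\widehat z}
\def\ty{\widetilde y}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Transfer Learning with Surrogate Responses\\ under Heteroscedastic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile regression is often chosen because the spread of the outcome changes
with the features. Yet the surrogate responses that reduce it to least squares in
the transfer learning method of Jin, Yan, Aseltine and Chen use a single density
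value per data set, and their theory assumes errors independent of the features.
We ask what this costs under heteroscedasticity. Let the features be Gaussian,
let $s$ be the sparsity and let $\lambda$ be the usual penalty level, so that the
target data alone give a squared error of order $s\lambda^2$. If the error density
at the quantile depends on $q$ features, the cost is $\min(q,s)\lambda^2$, and
this order is attained. The whole gain from transfer can therefore be lost, and
sources identical to the target can even do harm. Such failures require an
alignment between the errors and the signs of the coefficients. For
heteroscedasticity of any form, features with short-range dependence and most sign
patterns, the cost is only of order $\lambda^2$. We also give two small changes to
the procedure that reduce the cost for every sign pattern without modeling the
error distribution.
\end{abstract}

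\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} is used when the tails of an outcome matter and
the features may do more than shift its distribution. The study of hard landings
in \citet{Jin22} is a typical case. One of their reasons for modeling an upper
quantile of the touchdown acceleration is that its spread changes with flight
attributes such as airspeed.

When the target sample is small, one would like to borrow from related sources.
The Trans-Lasso QR method of \citet{Jin22} does so without solving a pooled
quantile regression. Each sample is fitted separately, and its responses are
replaced by the surrogate responses of \citet{Chen20}. The fusion and debiasing
steps of \citet{Li22} are then run with the squared loss. A surrogate response
divides the quantile score by one number, the estimated density of the residuals
at zero. This is the right normalization for errors independent of the features,
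as the theory in both papers assumes. For data like the landings, it is natural to
ask how much of the gain from transfer survives the use of that one number.

To our knowledge this question has not been studied. \citet{Chen20} comment
briefly on extending their method to dependent errors, and other work handles
heteroscedasticity by changing the method. For identically distributed samples,
\citet{Chen19} and \citet{Tan22} use density-weighted Hessians. For transfer
learning, \citet{Huang22} and \citet{Zhang22} pool the quantile loss or a smoothed
version of it, and require the covariance or Hessian matrices of the samples to be
similar. \citet{Bai24} remove that requirement by estimating all contrasts
jointly, under a growth condition that forces $s^4\log^2p\lesssim n$. Here $s$ is
the sparsity, $p$ the dimension and $n$ the target sample size.

We determine the cost of the scalar normalization for the Gaussian features of
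\citet{Jin22}. Let $\lambda$ be the penalty level of the separate fits, so that
the target-only rate is $s\lambda^2$ \citep{BC11}. If the error density at zero
depends on $q$ features, the squared error gains a term $\min(q,s)\lambda^2$, which
no number of sources removes. In a setting where we compute the bias explicitly,
sources identical to the target can cause negative transfer once the density
varies by more than a factor of about $4.88$, and cannot below that factor. Our
main positive result is that the typical cost is far smaller. Whatever the form of
the heteroscedasticity, it is of order $\lambda^2$ for most signs of the
coefficients, provided the features have short-range dependence. For those signs
the unchanged procedure keeps its usual rate, up to this term, when
$s^3\lambda^2\lesssim1$. Any number of sources is allowed, and their error
distributions need not be similar. Finally, leaving suitable coefficients
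unpenalized in the separate fits reduces the cost for all signs.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:proc} the
procedures. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{Transfer Learning Setup with Heteroscedastic Errors}\label{sec:setup}

We first fix notation. We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{(j)}$ for the Euclidean norm of
the $j$ entries of $v$ that are largest in absolute value. The symbols $\vee$,
$\wedge$ and $\circ$ denote maximum, minimum and entrywise product.

Index the target by $k=0$ and the informative sources, taken as known, by
$k=1,\ldots,K$. The samples are independent. Sample $k$ consists of $n_k\ge n_0=n$
independent draws $(X_k,y^{(k)})$ from
\[
y=x^\top\beta^{(k)}+\epsilon,\qquad \P(\epsilon\le0\mid x)=\tau,\qquad
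x\sim N(0,\Sigma_k),
\]
where $\tau\in(0,1)$ is fixed and $\epsilon$ has conditional density
$f_k(\cdot\mid x)$. Put $N=\sum_kn_k$, $\alpha_k=n_k/N$, $\ell=\log(p\vee N)$ and
$\bar\Sigma=\sum_k\alpha_k\Sigma_k$. Like \citet{Jin22}, we use the loss
\[
\cL(b)=\|b-\beta^{(0)}\|^2\vee n^{-1}\|X_0(b-\beta^{(0)})\|^2 .
\]

Let $w_k(x)=f_k(0\mid x)$ and $\bar f_k=\E w_k(x)$. Let $Q_k$ be the set of
features on which $w_k$ depends; it may contain all of them. The Hessian $J_k$ of
the quantile loss defines a symmetric matrix $H_k$ through
\[
J_k=\E\{w_k(x)xx^\top\}=\bar f_k(\Sigma_k+\Sigma_kH_k\Sigma_k).
\]
Independent errors give $H_k=0$. For smooth $w_k$, Stein's identity shows that
$H_k$ is the average Hessian of $w_k/\bar f_k$, the matrix behind the principal
Hessian directions of \citet{Li92}.

\section{Estimation Procedures via Surrogate Responses}\label{sec:proc}

\subsection{Oracle Procedure}

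We recall the four steps of \citet{Jin22}, allowing a set $\cF_k$ of unpenalized
features in the first. Their procedure is the case $\cF_k=\emptyset$.

\medskip\noindent{\bf Step 1 (Single-source modeling):} With
$\rho_\tau(u)=u\{\tau-I(u\le0)\}$, compute in each sample
\[
\hb^{(k)}\in\argmin_b\ \frac1{n_k}\sum_i\rho_\tau(y_i-x_i^\top b)
+\lambda\sum_{j\notin\cF_k}|b_j| .
\]
If the minimizer is not unique, take an extreme point of the solution set.

\medskip\noindent{\bf Step 2 (Response surrogation):} With residuals
$r_i=y_i-x_i^\top\hb^{(k)}$, set
\[
\widehat f_k=\frac1{n_kh_k}\sum_iG(r_i/h_k),\qquad
\ty^{(k)}_i=x_i^\top\hb^{(k)}+\frac{\tau-I(r_i\le0)}{\widehat f_k}.
\]

\medskip\noindent{\bf Step 3 (Fusion learning):} Compute
\[
\hb^\cA\in\argmin_b\ \frac1{2N}\sum_k\|\ty^{(k)}-X_kb\|^2+\lambda_1\|b\|_1 .
\]

\medskip\noindent{\bf Step 4 (Debiasing):} Return
\[
\hb\in\argmin_b\ \frac1{2n}\|\ty^{(0)}-X_0b\|^2+\lambda_2\|b-\hb^\cA\|_1 .
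\]

\subsection{Refitting the Single-Source Models}\label{sec:refit}

To first order, the surrogate responses follow a linear model with coefficient
$\beta^{(k)}-H_k\Sigma_k(\hb^{(k)}-\beta^{(k)})$; see Lemma~\ref{lem:pilot}. The
noise in $\hb^{(k)}$ averages out over the sources. Its shrinkage does not, since
all sources shrink in nearly the same direction. This suggests the following
variant, which is the two-stage capped-$\ell_1$ fit of \citet{Zhang10}. The constant
$A$ is specified in Assumption~\ref{a:tune}.

\medskip\noindent{\bf Step 1$'$ (Refitting):} Run Step 1 with $\cF_k=\emptyset$.
Then run it again with $\cF_k=\{j:|\hb^{(k)}_j|>A\lambda\sqrt s\}$, and pass the
second fit to Step 2.

\section{Theoretical Analysis}\label{sec:theory}

Write $\omega=\lambda\sqrt s$, and let $C_\Sigma\ge1$ be the largest
$\ell_1\to\ell_1$ norm of the matrices $\bar\Sigma^{-1}\Sigma_k$. In the following
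assumptions $L$ is a fixed constant, $A$ is sufficiently large given $(L,\tau,G)$,
and $c_0$ is sufficiently small given $(L,\tau,G,A)$. Constants $C,c$ depend only on
$(L,\tau,G)$, and those in $\lesssim$ may also depend on $A$.

\begin{assumption}[Sparsity and similarity]\label{a:sparse}
We have $\|\beta^{(0)}\|_0\le s$ with $s\ge1$ and $\omega\le c_0$. Moreover,
$C_\Sigma\max_k\|\beta^{(k)}-\beta^{(0)}\|_1\le d\le1\wedge s\lambda$.
\end{assumption}

\begin{assumption}[Feature distributions]\label{a:feat}
The eigenvalues of each $\Sigma_k$ lie in $[1/L,L]$.
\end{assumption}

\begin{assumption}[Error distributions]\label{a:err}
For all $k$, $x$ and $t$, we have $w_k(x)\ge1/L$, $f_k(t\mid x)\le L$ and
$|f_k(t\mid x)-w_k(x)|\le L|t|$.
\end{assumption}

\begin{assumption}[Kernel and tuning]\label{a:tune}
The kernel $G$ is bounded, vanishes outside $[-1,1]$ and integrates to one. Also
$L^{-1}\sqrt{s\ell/n_k}\le h_k\le\sqrt\omega$, and
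\[
\lambda=\lambda_2=A\sqrt{\ell/n},\qquad
\lambda_1=A\big(\sqrt{\ell/N}+\lambda\sqrt\omega\big).
\]
\end{assumption}

Assumption~\ref{a:sparse} covers the range $d\le s\lambda$ in which transfer can
help, and the sources need not be sparse. Assumption~\ref{a:feat} involves no
irrepresentable condition. Assumption~\ref{a:err} imposes no structure or
smoothness in $x$, and no relation between the samples. If $\ell\asymp\log n$,
Assumption~\ref{a:tune} allows the tuning of \citet{Jin22}, except that $\lambda_1$
levels off once $N$ exceeds $n/\omega$.

Our benchmark is
\[
R_0=\frac{s\ell}N+d\lambda+\omega^3 .
\]
For $\lambda\le d\le s\lambda$, the first two terms are the rate of \citet{Jin22}
under independent errors. The third is a linearization remainder. It is at most
$\lambda^2$ when $s^3\lambda^2\le1$, which is their sparsity range up to logarithms.

\begin{theorem}[Convergence rate for every coefficient vector]\label{thm:upper}
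Suppose Assumptions~\ref{a:sparse}--\ref{a:tune} hold. Let the $\cF_k$ be fixed
sets of size at most $s$, and put $q=\max_k|Q_k\setminus\cF_k|$. With probability
at least $1-Ce^{-\ell}$,
\[
\cL(\hb)\lesssim R_0+(q\wedge s)\lambda^2 .
\]
\end{theorem}

Each penalized feature that drives the heteroscedasticity thus costs
$\lambda^2$. An analyst who knows these features, and finds at most $s$ of them,
recovers $R_0$ by leaving them unpenalized. There is no need to know how they act.
For the original procedure the extra term is real.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le q\le s\le p$, $\omega\le c_0$, $\omega^3\le c_0q\lambda^2$ and
$s^2\ell\le c_0N$. Take $\cF_k=\emptyset$, and let $L$ be large enough given
$\tau$. There is a model satisfying Assumptions~\ref{a:sparse}--\ref{a:err} in
which all samples have the same distribution, $\Sigma_k=I$, $|Q_k|=q$, and
\[
\cL(\hb)\gtrsim q\lambda^2
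\]
with probability at least $1-Ce^{-\ell}$. This holds with $\lambda,h_k,G$ as in
Assumption~\ref{a:tune}, simultaneously for every $\lambda_2\ge0$ and every
$\lambda_1$ at least as large as the value given there.
\end{theorem}

The side conditions hold for every $q$ if $s^3\lambda^2\le c_0^2$. With samples of
equal size, the procedure can therefore make use of only about $s/q$ sources. For
$q=s$ it does not improve on the target-only rate at all. The next result
identifies the bias and shows that it can be worse than no transfer. For
$Z\sim N(0,1)$, let
\[
\kappa^*=\frac{\E(2-Z^2)_+}{\E(Z^2-2)_+}\approx4.88 .
\]

\begin{theorem}[Bias and negative transfer]\label{thm:bias}
Suppose Assumptions~\ref{a:sparse}--\ref{a:tune} hold, $\cF_k=\emptyset$, and all
samples have the same distribution, with $\Sigma=I$. Suppose $\beta$ has $s$ nonzero
entries, each of magnitude at least $A\omega$, and its support contains $Q$.
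\begin{itemize}
\item[(i)] With probability at least $1-Ce^{-\ell}$,
\[
\big\|\hb-\beta-\lambda\bar f^{-1}(I+H)^{-1}H\sgn(\beta)\big\|^2
\lesssim s\ell/N+\omega^3 .
\]
\item[(ii)] Let $\omega\to0$ and $N/n\to\infty$, and put
$\varrho=\|\hb-\beta\|/\|\hb^{(0)}-\beta\|$. If $\sup w/\inf w\le\kappa$ for a
fixed $\kappa<\kappa^*$, then $\P(\varrho<1)\to1$. For every $\kappa>\kappa^*$, and
$L$ large enough, there are such models with $\sup w/\inf w=\kappa$ in which
$\varrho$ tends in probability to a constant larger than one.
\end{itemize}
\end{theorem}

The harmful models in part (ii) are of a familiar kind: the scale of the error is
a function of the linear predictor $x^\top\beta$. They tie the heteroscedasticity
to the signs of the coefficients. To see what happens without such a tie, we draw
the signs at random, as \citet{CP09} do for the Lasso.

\begin{assumption}[Short-range dependence]\label{a:short}
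For each $k$ there is a matrix $D$ with $\|D\|\le L$ such that
$|\mathrm{Cov}(x_i,x_j\mid x_{T^c})|\le D_{ij}$ for every set $T$ of features and
all $i,j\in T$.
\end{assumption}

This holds for a suitable $L$ if $\Sigma_k$ or $\Sigma_k^{-1}$ has bounded
bandwidth, because the inverses of its principal submatrices then decay
geometrically away from the diagonal \citep{DMS84}. Autoregressive covariances and
block diagonal covariances with bounded blocks are included.

\begin{theorem}[Convergence rate for most signs]\label{thm:signs}
Suppose Assumptions~\ref{a:sparse}--\ref{a:tune} hold and $\cF_k=\emptyset$.
Replace every $\beta^{(k)}$ by $\xi\circ\beta^{(k)}$, where $\xi$ is uniform on
$\{-1,1\}^p$ and independent of the features and errors. For $1\le t\le s$, with
probability at least $1-e^{-t}-Ce^{-\ell}$,
\[
\cL(\hb)\lesssim R_0+
\begin{cases}
t\lambda^2&\text{under Assumption~\ref{a:short}},\\
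\sqrt{st}\,\lambda^2&\text{in general}.
\end{cases}
\]
\end{theorem}

The sets $Q_k$ do not appear in this bound. Under Assumption~\ref{a:short},
heteroscedasticity in all $p$ features typically costs no more than the worst case
for two features. The factor $t$ cannot be improved, since the example for
Theorem~\ref{thm:lower} prescribes only $q$ signs and so occurs with probability
$2^{-q}$. The proof combines two facts. First, $\|H_k\|_F$ is bounded in every
dimension, so heteroscedasticity substantially distorts only a few directions.
This is in the spirit of \citet{HL93}. Second, with random signs the error of
Step~1 has a small component in any fixed direction.

Our last result covers all signs and needs no knowledge of the $Q_k$.

\begin{theorem}[Convergence rate after refitting]\label{thm:refit}
Suppose Assumptions~\ref{a:sparse}--\ref{a:tune} hold and Step 1$'$ replaces
Step 1. Let $s_w=|\{j:0<|\beta^{(0)}_j|\le3A\omega\}|$. With probability at least
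$1-Ce^{-\ell}$,
\[
\cL(\hb)\lesssim R_0+s_w\lambda^2 .
\]
\end{theorem}

Only weak coefficients now carry a cost. In the example for
Theorem~\ref{thm:lower} with $q=s$, one additional local fit lowers the squared
error from order $s\lambda^2$ to order $s\ell/N+\omega^3$.

\section{Discussion}\label{sec:disc}

Surrogate responses remain useful well beyond independent errors. They lose
accuracy when the shrinkage of the single-source fits points along one of the few
directions distorted by heteroscedasticity. This is rare when the signs are
unrelated to the errors. It can be severe when the spread follows the linear
predictor, and refitting is then advisable.

Several questions remain. We do not know whether Assumption~\ref{a:short} is needed
for the factor $t$ in Theorem~\ref{thm:signs}, and we do not claim that the
remainder $\omega^3$ is sharp. The bound on $\|H_k\|_F$ uses only
$\mathrm{Var}(x^\top Mx)\lesssim\|M\|_F^2$, which suggests extensions to other
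designs. We have also taken the informative set as known. The detection rule of
\citet{Jin22} is itself built on surrogate responses, and its behavior under
heteroscedasticity deserves a separate analysis.

\appendix
\section{Proofs}

We expand the least squares score of one sample's surrogate responses
(Lemma~\ref{lem:pilot}) and show how a bias in this score passes through Steps 3
and 4 (Lemma~\ref{lem:lasso}). Each theorem then follows from an analysis of the
bias.

``With high probability'' means with probability at least $1-Ce^{-2\ell}$. A union
bound over the at most $e^\ell$ samples then leaves $1-Ce^{-\ell}$. Let $S_0$ be the
support of $\beta^{(0)}$. When treating one sample we drop $k$, write $m=n_k$, and
put
\[
\Delta=\hb^{(k)}-\beta^{(k)},\qquad U=\frac1mX^\top(\ty-X\beta),\qquad
\zeta=\frac1m\sum_ix_i\{\tau-I(\epsilon_i\le0)\}.
\]
The indicators in $\zeta$ are independent of $X$. Given them,
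$\zeta\sim N(0,\sigma^2\Sigma/m)$ with $\sigma\le1$. Hence, for a deterministic
matrix $M$, with high probability
\begin{equation}\label{eq:noise}
\|M\zeta\|_\infty\le C\|M\|\sqrt{\ell/m}\le C\|M\|\lambda/A .
\end{equation}
The eigenvalues of $J$ lie in $[L^{-2},L^2]$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:H}
We have $\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2\le2\,\mathrm{Var}\{w(x)\}/\bar f^2$, so
$\|H\|_F\le C$. Moreover, $H$ vanishes outside $Q\times Q$.
\end{lemma}

\begin{proof}
Let $g=\Sigma^{-1/2}x$ and
$M=\Sigma^{1/2}H\Sigma^{1/2}=\E\{w(gg^\top-I)\}/\bar f$. Then
$\bar f\|M\|_F^2=\mathrm{Cov}(w,g^\top Mg)$. Since
$\mathrm{Var}(g^\top Mg)=2\|M\|_F^2$, the Cauchy--Schwarz inequality gives the
first claim. For the second, $x-\Sigma_{\cdot Q}\Sigma_{QQ}^{-1}x_Q$ is centered and
independent of $x_Q$, so
\[
J-\bar f\Sigma=\Sigma_{\cdot Q}\Sigma_{QQ}^{-1}\,
\E\{w(x_Qx_Q^\top-\Sigma_{QQ})\}\,\Sigma_{QQ}^{-1}\Sigma_{Q\cdot}.\qedhere
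\]
\end{proof}

\begin{lemma}\label{lem:pilot}
With high probability the following holds simultaneously for all $\cF$ with
$|\cF|\le2s$. We have $\|\Delta\|\le C\omega$, $\|\hb^{(k)}\|_0\le Cs$ and
\begin{align}
\lambda\hz&=\zeta-J\Delta+W,\label{eq:kkt}\\
U&=\zeta/\bar f-\Sigma H\Sigma\Delta+W',\label{eq:score}
\end{align}
where $\|W\|_{(s)}\vee\|W'\|_{(s)}\le C\omega^{3/2}$. Here $\hz$ is a subgradient of
$\sum_{j\notin\cF}|b_j|$ at $\hb^{(k)}$, so $\hz_\cF=0$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\hb^{(k)}$ and $Z$ the set of zero residuals. The matrix
$X_{Z,S}$ has full column rank. Otherwise the objective would be affine on a
segment centered at $\hb^{(k)}$, which would then not be an extreme minimizer.
Since $y$ has a density given $X$, almost surely $|Z|=|S|=:j$ and
$\hb^{(k)}_S=X_{Z,S}^{-1}y_Z$. Whatever $\cF$ is, the fit is thus one of at most
$e^{2j\ell}$ candidates of size $j$. Each candidate is independent of the
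observations outside its set $Z$, as in sample compression \citep{LW86}.

Put $r=\|\Delta\|$, $\bar r=r\wedge1$ and $\eta=\sqrt{(j+s)\ell/m}$. For fixed
$\Delta$ let $g(\Delta)=\E[x\{\P(\epsilon\le x^\top\Delta\mid x)-\tau\}]$.
Assumptions~\ref{a:feat} and~\ref{a:err} give
\begin{equation}\label{eq:pop}
\|g(\Delta)\|\le C\bar r,\qquad \Delta^\top g(\Delta)\ge cr\bar r,\qquad
\|g(\Delta)-J\Delta\|\le Cr^2 .
\end{equation}
Call $\psi\in[\tau-1,\tau]^m$ admissible if $\psi_i=\tau-I(r_i\le0)$ for $i\notin Z$.
We claim that with high probability, for all candidates and all admissible $\psi$,
\begin{align}
\|X^\top\psi/m-\zeta+g(\Delta)\|_{(j+2s)}&\le C\{\eta\wedge(\eta\sqrt r+\eta^2)\},
\label{eq:dev}\\
|\widehat f-\bar f|&\le C(h+r+\eta/\sqrt h+\eta^2/h).\label{eq:kde}
\end{align}
Fix a candidate and a unit vector $u$. The variable
$Y=(x^\top u)\{I(\epsilon\le x^\top\Delta)-I(\epsilon\le0)\}$ is sub-Gaussian with
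mean $u^\top g(\Delta)$, and $\E|Y|^\nu\le C^\nu\nu!\,r$ for integers $\nu\ge2$.
Apply the Hoeffding and Bernstein inequalities to the observations outside $Z$.
Take a union bound over $j$, the candidates, and a $1/2$-net of the unit vectors on
each support of size $j+2s$. This gives the right side of \eqref{eq:dev}. With high
probability every $j\times(j+2s)$ submatrix of $X$ has norm at most
$C\sqrt{(j+s)\ell}$. The observations in $Z$ therefore add at most
$C\sqrt{j(j+s)\ell}/m\le C(\eta\wedge\eta^2)$.

For \eqref{eq:kde}, the variable $h^{-1}G\{(\epsilon-x^\top\Delta)/h\}$ has mean
$\bar f+O(h+r)$. Its variance and absolute value are at most $C/h$. The same union
bound applies, and $Z$ adds at most $Cj/(mh)$.

The optimality conditions give an admissible $\psi$ with $X^\top\psi/m=\lambda\hz$.
At least $j-2s$ entries of $\hz$ equal $\pm1$. So
\eqref{eq:noise}, \eqref{eq:pop} and \eqref{eq:dev} yield
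$\lambda\sqrt{j+s}\le C(\bar r+\eta+\omega)$. As $\eta\le\lambda\sqrt{j+s}/A$,
\begin{equation}\label{eq:size}
\lambda\sqrt{j+s}\le C(\bar r+\omega),\qquad \eta\le C(\bar r+\omega)/A .
\end{equation}
Let $\beta'$ keep the entries of $\beta$ on $S_0$ and its $s$ largest other entries.
Then $\|\beta-\beta'\|\le d/\sqrt s\le\omega$. The vector $\Delta'=\hb^{(k)}-\beta'$
is $(j+2s)$-sparse, and $\hz^\top\Delta'\ge-\sqrt{2s}\|\Delta'\|$. Hence
\[
\bar r(cr-C\omega)\le\Delta'^\top g(\Delta)\le C(\omega+\eta)(r+\omega).
\]
Either $r\le C\omega$, or this gives $\bar r\le C(\omega+\eta)$ and then
$\bar r\le C\omega$ by \eqref{eq:size}. As $\omega\le c_0$, in both cases
$r\le C\omega$ and $j\le Cs$.

Now $\eta\le C\sqrt{s\ell/m}\le C\omega$. For every admissible $\psi$, therefore,
$X^\top\psi/m$ differs from $\zeta-J\Delta$ by at most $C\omega^{3/2}$ in
$\|\cdot\|_{(s)}$. This proves \eqref{eq:kkt}. Next,
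$U=\hS\Delta+X^\top\psi/(m\widehat f)$, where $\hS=X^\top X/m$ and $\psi$ is the
admissible vector used in Step 2. We have $|\widehat f-\bar f|\le C\sqrt\omega$ by
\eqref{eq:kde}, and $\|\zeta-J\Delta\|_{(s)}\le C\omega$. Concentration of $\hS$ on
the subspaces spanned by $\beta$ and $Cs$ coordinate vectors gives
$\|(\hS-\Sigma)\Delta\|_{(s)}\le C\omega^2$ with high probability. Since
$\Sigma-J/\bar f=-\Sigma H\Sigma$, we obtain \eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:lasso}
Let $\beta^{(k)}$ be any deterministic vectors satisfying
Assumption~\ref{a:sparse}, and define $\cL$ from them. Consider an event on which,
for all $k$,
\[
X_k^\top(\ty^{(k)}-X_k\beta^{(k)})/n_k=M_k\zeta_k+B_k+W_k,
\]
with $M_k$ deterministic, $\|M_k\|\le C$, $\|B_k\|\le C\omega$ and
$\|W_k\|_{(s)}\le C\omega^{3/2}$. Put
$\Gamma=\omega^{3/2}+\|B_0\|+\sum_k\alpha_k\|B_k\|$. On this event, apart from a set
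of probability $Ce^{-\ell}$, we have $\cL(\hb)\lesssim R_0+\Gamma^2$. Moreover, let
$\beta^\cA=\bar\Sigma^{-1}\sum_k\alpha_k\Sigma_k\beta^{(k)}$ and
$u=\hb^\cA-\beta^\cA$. For every $\lambda_1$ at least as large as in
Assumption~\ref{a:tune},
\begin{equation}\label{eq:fusion}
\|u\|^2+\lambda_1\|u\|_1\le CE,\qquad E=s\lambda_1^2+\lambda_1d+\Gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
We follow \citet{Li22}, keeping track of the bias. Let $\hS_k=X_k^\top X_k/n_k$ and
$\hS^\cA=\sum_k\alpha_k\hS_k$. With high probability, for all $v$,
\begin{equation}\label{eq:RE}
|v^\top(\hS^\cA-\bar\Sigma)v|\le\|v\|^2/(2L)+C(\ell/N)\|v\|_1^2 ,
\end{equation}
and likewise for $\hS_0-\Sigma_0$ with $n$ in place of $N$. Indeed, Bernstein's
inequality and a net control the unit vectors with at most $cN/\ell$ nonzero
entries. Lemma 12 of \citet{LW12} extends this to all $v$. It states that a
quadratic form bounded in absolute value by $\delta$ on $2j$-sparse unit vectors is
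bounded by $27\delta(\|v\|^2+\|v\|_1^2/j)$ everywhere.

Each $W_k$ is the sum of a vector of Euclidean norm at most $C\omega^{3/2}$ and a
vector of maximum norm at most $C\lambda\sqrt\omega$. We have
$\|\beta^\cA-\beta^{(0)}\|_1\le d\le1$. The vectors $\sum_k\alpha_kM_k\zeta_k$ and
$\sum_k\alpha_k\hS_k(\beta^{(k)}-\beta^\cA)$ are centered. By Bernstein's
inequality their maximum norms are at most $C\sqrt{\ell/N}$ with high probability.
So the pooled score at $\beta^\cA$ is a vector of maximum norm at most $\lambda_1/2$
plus a vector of Euclidean norm at most $C\Gamma$. The same holds for the target
score at $\beta^{(0)}$, with $\lambda/2$ in place of $\lambda_1/2$.

Comparing the objective of Step 3 at $\hb^\cA$ and at $\beta^\cA$ gives
\[
u^\top\hS^\cA u+\lambda_1\|u\|_1\le(4\lambda_1\sqrt s+C\Gamma)\|u\|+4\lambda_1d .
\]
In particular, $\sqrt{\ell/N}\|u\|_1\le C\omega\|u\|+4d\sqrt{\ell/N}$. Inserting both
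inequalities in \eqref{eq:RE} proves \eqref{eq:fusion}.

For the tuning in Assumption~\ref{a:tune}, we have $E\lesssim\omega^2$ and
$\lambda^2/\lambda_1^2\le1/\omega$. Hence
$u^\top\hS_0u\lesssim\|u\|^2+\lambda^2\|u\|_1^2\lesssim E+E^2/\omega\lesssim E$.
Write $\hb-\beta^{(0)}=u+v$. Comparing the objective of Step 4 at $\hb$ and at
$\beta^{(0)}+u$ gives
\[
\tfrac14v^\top\hS_0v+\tfrac12\lambda\|v\|_1
\le R:=C\Gamma\|v\|+u^\top\hS_0u+2\lambda d .
\]
By \eqref{eq:RE} for the target, $\|v\|^2\le C(R+R^2)$. Since $\Gamma\le C\omega$ is
small, it follows that $\|v\|^2+v^\top\hS_0v\lesssim E+\lambda d$. Finally,
$E+\lambda d\lesssim R_0+\Gamma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $|Q\setminus\cF|>s$, use \eqref{eq:score} with $B=-\Sigma H\Sigma\Delta$, whose
norm is at most $C\lambda\sqrt s$. Otherwise $|Q|\le2s$. Put
\[
P=\Sigma H\Sigma J^{-1}=\bar f^{-1}(I+\Sigma H)^{-1}\Sigma H .
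\]
Then $\|P\|\le C$, and the columns of $P$ outside $Q$ vanish by Lemma~\ref{lem:H}.
By \eqref{eq:kkt}, $\Sigma H\Sigma\Delta=P(\zeta-\lambda\hz+W)$ with
$\|PW\|\le C\omega^{3/2}$. Thus
\begin{equation}\label{eq:master}
U=(I/\bar f-P)\zeta+\lambda P\hz+W'',\qquad\|W''\|_{(s)}\le C\omega^{3/2}.
\end{equation}
Since $\hz_\cF=0$, the vector $B=\lambda P\hz$ has norm at most
$C\lambda\sqrt{|Q\setminus\cF|}$. Lemma~\ref{lem:lasso} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $e_j$ be the coordinate vectors and $a=(e_2+\cdots+e_q)/\sqrt{q-1}$. Take
\[
w(x)=1+\tfrac12\sgn(e_1^\top x)\sgn(a^\top x),\qquad\epsilon=\varepsilon/w(x).
\]
Here $\varepsilon$ is normal and independent of $x$, with $\tau$-quantile zero and
density one at zero. Then $\bar f=1$ and $H=(e_1a^\top+ae_1^\top)/\pi$. Let
$\beta$ have entries $\pm1$ in its first $s$ positions and zeros elsewhere, with
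$\beta_1=-1$ and $\beta_2=\cdots=\beta_q=1$. We take $d=0$.

Since $\|\Delta\|<1$, we have $\hz_Q=\beta_Q$ in every sample. A calculation in the
plane spanned by $e_1$ and $a$ gives
\[
\mu:=\lambda(P\hz)_1=\lambda\,\frac{1+\pi\sqrt{q-1}}{\pi^2-1}\ge\frac{\lambda\sqrt q}4 .
\]
By \eqref{eq:noise}, \eqref{eq:master} and $\omega^3\le c_0q\lambda^2$, every sample
has $(U_k)_1\ge\mu/2$. Lemma~\ref{lem:lasso} applies with $\Gamma\le C\mu\le C\omega$.

We first show that $u=\hb^\cA-\beta$ satisfies $u_1\ge\mu/4$. If $\hb^\cA_1\ge0$,
then $u_1\ge1\ge\mu$. Otherwise the optimality condition of Step 3 gives
$(\hS^\cA u)_1=\sum_k\alpha_k(U_k)_1+\lambda_1$. With high probability all entries
of $\hS^\cA-I$ have magnitude at most $C\sqrt{\ell/N}$. So \eqref{eq:fusion} yields
\[
u_1\ge\mu/2+\lambda_1-C\big(s\lambda_1\sqrt{\ell/N}+\Gamma^2\big)\ge\mu/4 .
\]

Now let $v=\hb-\beta$. If $v_1\ge u_1$, then $\|v\|\ge\mu/4$. Otherwise the
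optimality condition of Step 4 gives $(\hS_0v)_1=(U_0)_1+\lambda_2\ge\mu/2$. With
high probability $(\hS_0)_{11}\le2$, and the Cauchy--Schwarz inequality then gives
$v^\top\hS_0v\ge\mu^2/8$. None of the events used depends on $\lambda_1$ or
$\lambda_2$.\qed

\subsection{Proof of Theorem~\ref{thm:bias}}

(i) Since $\|\Delta\|<A\omega$, we have $\hz_Q=\sgn(\beta)_Q$. The term
$\lambda P\hz$ in \eqref{eq:master} is therefore the deterministic vector
$b=\lambda P\sgn(\beta)$. It is supported on $Q$ and has norm at most $C\omega$. With
high probability $\|(\hS_k-I)b\|_{(s)}\le C\omega^2$. So Lemma~\ref{lem:lasso}
applies to the vectors $\beta+b$ with $d=0$ and $B_k=0$, which proves (i).

(ii) For the target sample, let
$\Delta^*=J^{-1}\{\zeta_{S_0}-\lambda\sgn(\beta)\}$, with $\zeta_{S_0}$ extended by
zeros. This vector is supported on $S_0$ and has norm at most $C\omega$. By
\eqref{eq:noise}, $z^*=(\zeta-J\Delta^*)/\lambda$ is a subgradient of $\|\cdot\|_1$
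at $\beta+\Delta^*$. Monotonicity of subgradients and \eqref{eq:kkt} give
\[
(\Delta-\Delta^*)^\top J(\Delta-\Delta^*)\le(\Delta-\Delta^*)^\top W .
\]
As $\Delta-\Delta^*$ is $Cs$-sparse, $\|\Delta-\Delta^*\|\le C\omega^{3/2}$. Also
$\|\zeta_{S_0}\|=O_\P(\sqrt{s/n})=o_\P(\omega)$. Put $v=(I+H)^{-1}\sgn(\beta)$, so that
$\lambda\|v\|\asymp\omega$. Together with (i), we obtain
\[
\varrho=\|Hv\|/\|v\|+o_\P(1).
\]
Suppose $\sup w/\inf w\le\kappa$. For a unit vector $a$ and $Z=a^\top x$,
\[
\bar f\,(a^\top Ha-1)=\E\{w(Z^2-2)\}\le(\inf w)(\kappa-\kappa^*)\,\E(Z^2-2)_+ ,
\]
and $a^\top Ha\ge1/\kappa-1$. So $\|H\|$ stays below a constant smaller than one if
$\kappa<\kappa^*$.

If $\kappa>\kappa^*$, let the nonzero entries of $\beta$ equal one, and take
$a=\beta/\sqrt s$ and $w=1+(\kappa-1)I(Z^2>2)$. Let $\epsilon=\varepsilon/w(x)$ as
above. The last display is then an equality, and $H=\gamma aa^\top$ for a constant
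$\gamma>1$. Since $v$ is a multiple of $a$, we get $\varrho\to\gamma$ in
probability.\qed

\subsection{Proof of Theorem~\ref{thm:signs}}

Assumption~\ref{a:sparse} is unaffected by the signs, so the lemmas hold for each
$\xi$. We compare each fit with an idealized fit that ignores $H$, and then show
that the idealized error is small in every fixed direction.

\emph{Comparison.} For one sample, let $\Delta^\circ$ minimize
\[
\tfrac12\bar f\,v^\top\Sigma v-\zeta^\top v+\lambda\|\xi\circ\beta+v\|_1
\]
over $v$, and let $z=(\zeta-\bar f\Sigma\Delta^\circ)/\lambda$ be the associated
subgradient. With high probability $\|\zeta\|_\infty\le\lambda/2$. Comparison with
$v=0$ then gives $\|\Delta^\circ\|^2\le C(\omega\|\Delta^\circ\|+\lambda d)$, so
$\|\Delta^\circ\|\le C\omega$. On the support of $\xi\circ\beta+\Delta^\circ$ we have
$\bar f|(\Sigma\Delta^\circ)_j|\ge\lambda/2$, so this support has size at most $Cs$.
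Hence $v=\Delta-\Delta^\circ$ is $Cs$-sparse. By monotonicity and \eqref{eq:kkt},
\[
0\le\lambda v^\top(\hz-z)=-v^\top Jv+v^\top(W-\bar f\Sigma H\Sigma\Delta^\circ).
\]
It follows that $\|v\|\le C(\|H\Sigma\Delta^\circ\|+\omega^{3/2})$, and therefore
\begin{equation}\label{eq:compare}
\|\Sigma H\Sigma\Delta\|\le C(\lambda Y+\omega^{3/2}),\qquad Y=\|H(z-\zeta/\lambda)\| .
\end{equation}

\emph{Fixed directions.} Put $\Omega=\Sigma^{-1}$ and
$\theta=(\bar f\,\xi\circ\beta+\Omega\zeta)/\lambda$. The vector
$\theta-\Omega z=\bar f(\xi\circ\beta+\Delta^\circ)/\lambda$ lies in the normal cone
of $[-1,1]^p$ at $z$. Thus
\[
z=z(\theta)=\argmin_{v\in[-1,1]^p}\ \tfrac12v^\top\Omega v-\theta^\top v .
\]
This map is odd and $L$-Lipschitz. Fix a unit vector $a$ and $\nu\ge2$. The
function $\zeta\mapsto\E(a^\top z\mid\zeta)-a^\top\zeta/\lambda$ is odd and
$C/\lambda$-Lipschitz. Gaussian concentration, given the indicators in $\zeta$,
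bounds its $L^\nu$ norm by $C\sqrt\nu$. It remains to bound the fluctuation in
$\xi$ for fixed $\zeta$.

Suppose Assumption~\ref{a:short} holds, and let $\theta_j$ increase with the other
coordinates fixed. The path of $z$ is continuous and affine on finitely many
intervals, on each of which $T=\{i:|z_i|<1\}$ is constant. If $j\notin T$, then $z$
does not move. If $j\in T$, then $z_{T^c}$ is constant and
\[
\partial z_i/\partial\theta_j=\{(\Omega_{TT})^{-1}\}_{ij}
=\mathrm{Cov}(x_i,x_j\mid x_{T^c}),\qquad i\in T .
\]
For $i=j$ this is at least $1/L$. Hence $|dz_i|\le LD_{ij}\,dz_j$ along the whole
path. Since $z_j$ is nondecreasing and stays in $[-1,1]$, any change of $\xi_j$
changes $z_i$ by at most $2LD_{ij}$. So $a^\top z$ has bounded differences
$2L\sum_i|a_i|D_{ij}$, whose squares sum to at most $4L^4$. McDiarmid's inequality
bounds the $L^\nu$ norm of its fluctuation by $C\sqrt\nu$.

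Without Assumption~\ref{a:short}, put $b_j=1\wedge(\beta_j/\lambda)^2$ and
$\mathrm{dist}(\xi,\xi')=\sum_jb_jI(\xi_j\ne\xi_j')$. Note that
$\sum_jb_j^2\le s+d/\lambda\le2s$. Let $v=z(\theta)-z(\theta')$, where $\theta'$
corresponds to $\xi'$. Coordinatewise monotonicity of the normal cone gives
$v_j(\Omega v)_j\le v_j(\theta_j-\theta'_j)$. We also have
$v_j(\Omega v)_j\le2|(\Omega v)_j|$. Use the second bound for flipped coordinates
with $|\beta_j|>\lambda$, and the first for all others. Summing over $j$ gives
$\|v\|^2\le C\,\mathrm{dist}(\xi,\xi')$. By McDiarmid's inequality, the distance from
$\xi$ to any set of probability at least $1/2$ has $L^\nu$ norm at most
$C\sqrt{s\nu}$. Apply this to the sets on which $a^\top z$ is at most, and at least,
its median. The fluctuation then has $L^\nu$ norm at most $C(s\nu)^{1/4}$.

\emph{Conclusion.} Take $\nu=2t$, and let $V=t$ under Assumption~\ref{a:short} and
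$V=\sqrt{st}$ otherwise. We have shown that
$\|a^\top(z-\zeta/\lambda)\|_{L^\nu}^2\le CV$ for every unit vector $a$. Let
$(\gamma_i,a_i)$ be the eigenpairs of $H$, which does not depend on $\xi$. By
Minkowski's inequality and Lemma~\ref{lem:H},
\[
\|Y\|_{L^\nu}^2\le\sum_i\gamma_i^2\,\|a_i^\top(z-\zeta/\lambda)\|_{L^\nu}^2
\le C\|H\|_F^2V\le CV .
\]
The inequalities of Minkowski and Markov now give
$Y_0+\sum_k\alpha_kY_k\le C\sqrt V$ with probability at least $1-e^{-t}$. By
\eqref{eq:score} and \eqref{eq:compare}, Lemma~\ref{lem:lasso} applies with
$B_k=-\Sigma_kH_k\Sigma_k\Delta_k$ and $\Gamma^2\le C(V\lambda^2+\omega^3)$.\qed

\subsection{Proof of Theorem~\ref{thm:refit}}

Consider one sample, and let $T=\{j:|\beta_j|>2A\omega\}$, a deterministic set. The
first fit has error at most $A\omega/2$, so
$T\subseteq\cF\subseteq\{j:|\beta_j|>A\omega/2\}$. Hence
$|\cF\setminus S_0|\le d/\omega\le s$, and Lemma~\ref{lem:pilot} applies to the second
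fit. The set $T'=(S_0\cup\cF)\setminus T$ has at most $s_w+2d/\omega$ elements.

Let $\Delta^\circ$ equal $(J_{TT})^{-1}\zeta_T$ on $T$ and zero elsewhere. The vector
$\zeta'=\zeta-J\Delta^\circ$ vanishes on $T$. By \eqref{eq:noise},
$\|\zeta'\|_\infty\le\lambda/2$ with high probability. For $v=\Delta-\Delta^\circ$,
equation \eqref{eq:kkt} and $\hz_T=0$ give
\[
v^\top Jv=\sum_{j\notin T}v_j(\zeta'_j-\lambda\hz_j)+v^\top W .
\]
The terms with $j\in T'$ sum to at most $\frac32\lambda\sqrt{|T'|}\,\|v\|$. For
$j\notin S_0\cup\cF$ we have $v_j=\hb^{(k)}_j-\beta_j$ and
$\hz_j\hb^{(k)}_j=|\hb^{(k)}_j|$. The $j$th term is then at most
$\frac32\lambda|\beta_j|$, and these terms sum to at most $\frac32\lambda d$.

Take the union of $S_0$, $\cF$, the support of the fit and the positions of the $s$
largest entries of $W$. Outside this set of size $Cs$, we have $v_j=-\beta_j$ and
$|W_j|\le C\lambda$. Thus $|v^\top W|\le C(\omega^{3/2}\|v\|+\lambda d)$. Since
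$\lambda^2d/\omega\le\lambda d$,
\[
\|v\|^2\le C(s_w\lambda^2+\lambda d+\omega^3).
\]
By \eqref{eq:score},
$U=(\zeta/\bar f-\Sigma H\Sigma\Delta^\circ)-\Sigma H\Sigma v+W'$. The term in
parentheses is a bounded deterministic matrix times $\zeta$. Lemma~\ref{lem:lasso}
with $B=-\Sigma H\Sigma v$ completes the proof.\qed

\end{document}
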